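# Age of Information of Multi-user Mobile Edge Computing Systems: Splitting the Packets versus Splitting the Stream

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partial computing, an edge server executes a fraction $p$ of every packet and the user equipment (UE) executes the rest. We ask whether information is fresher when the edge server instead completes a fraction $p$ of the packets. We use the downlink model of Tang, Sun, Yang, and Zhou, with Poisson packet generation, independent exponential service times, and stable first come first serve (FCFS) queues. Each UE keeps its freshest result. We study two schemes with exactly the same queue-length distribution and mean delay as partial computing. In the *cutoff scheme*, the edge server works on a packet until it finishes or an exponential timer expires. We prove that this scheme gives every UE a strictly lower average age of information (AoI) than partial computing, for any number of UEs, any rates, and any $0<p<1$, and we determine the difference within a factor of 11. In the *routing scheme*, a coin assigns each packet to one server. For this scheme we prove the strict inequality when transmission is instantaneous. For $N$ homogeneous UEs whose link is not the bottleneck, the optimized cutoff scheme outperforms optimized partial computing by a factor that tends to $(1+N\sqrt{\mu_h/\mu_B})^2$ at the capacity limit, where $\mu_h$ and $\mu_B$ are the local and edge computation rates. At low generation rates, the average peak AoI (PAoI) ranks these two schemes in the opposite order.

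## I. Introduction

A monitor that acts on remote data needs that data to be recent. The age of information (AoI) measures this by the time since the freshest available update was generated. Its average was computed for single FCFS queues in [1]. Several sources sharing an $M/M/1$ queue were treated in [2], whose FCFS formula was later corrected in [3], [4]. For queues in series, [5] studied lines with cross traffic, and [6] related the average AoI to the age that packets carry into the last queue. For servers in parallel, [7] examined path diversity, and [8] obtained the exact average AoI of one source routed at random to two $M/M/1$ queues.

In mobile edge computing (MEC), an update is useful only after it has been processed, and the processing can be shared between an edge server and a local server. For one user, [9] compared local, edge, and partial computing. Tang, Sun, Yang, and Zhou [10] considered a base station (BS) that serves $N$ user equipments (UEs). They found the offloading ratio that minimizes the average peak AoI (PAoI), and observed that a well-chosen ratio outperforms both pure schemes. A variant in which the two parts of a task run in parallel was analyzed in [11].

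This comparison mixes two effects. Partial computing uses both servers, and it divides every packet between them. The first effect can also be obtained by dividing the stream of packets. This suggests a question that we have not found in the literature: "When the load of every server is held fixed, is it fresher to split each packet or to split the stream?" In the model of [10], queue lengths, mean delay, and stability cannot distinguish the two. For the AoI, two effects compete. Splitting the stream lets fresh results overtake old ones, but the queues then drain more slowly during the pauses between updates.

In this paper, we show that overtaking is the stronger effect. Under the Poisson, exponential, and FCFS assumptions of [10], our contributions are the following.

- We introduce a cutoff scheme, in which a fraction $p$ of the packets is finished at the edge and skips the local server. For every stable choice of parameters with $0<p<1$, it gives each UE a strictly lower average AoI than partial computing. We bound the difference from both sides.
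- We consider the routing scheme, which applies edge computing or local computing to each packet at random. When transmission is instantaneous, it also outperforms partial computing, for any number of UEs. We do not settle this comparison for a finite transmission rate.
- We show that the PAoI prefers partial computing to the cutoff scheme at low generation rates. It is therefore not a safe proxy for the average AoI when choosing between them.
- For homogeneous UEs and a link that is not the bottleneck, we optimize the ratio in both schemes and find the limiting gain at capacity. For fixed computation rates it grows as $N^2$.

Cutoffs have been used before, for task assignment in [12] and for timely computing in [13], [14]. What is new here is the comparison at equal loads. Our proofs use classical results on reversibility [15] and interchangeability [16], together with an age decomposition of the type given in [6]. Time inversion was applied to the AoI in [17]. We do not use the closed-form average AoI of [10], because its edge-queue terms coincide with the formula of [2] that was later corrected.

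Section II describes the schemes, and Section III compares them at a common offloading ratio. Section IV optimizes the ratio, Section V evaluates the bounds, and Section VI concludes. The proofs of the theorems are in the appendices.

## II. System Model and Average AoI

The BS generates packets for the UEs $U_1,\dots,U_N$ according to independent Poisson processes with rates $\lambda_1,\dots,\lambda_N$, and $\lambda=\sum_n\lambda_n$. All UEs share an edge computation queue and a transmission queue. Each UE has its own local computation queue. Every queue is FCFS with an infinite buffer.

Computing a whole packet takes an exponential time with rate $\mu_B$ at the edge and rate $\mu_n$ at $U_n$. Transmitting a packet takes an exponential time with rate $\mu_D$. Service times are independent across packets and servers. We denote the offloading ratio by $p$, and set $q=1-p$ and $\mu_B'=\mu_B/p$.

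### A. Computing Schemes

1. *Partial Computing* [10]: Every packet of $U_n$ visits the edge, transmission, and local queues in this order. The service rates are $\mu_B'$, $\mu_D$, and $\mu_n/q$.

2. *Cutoff*: When a packet enters service at the edge, an independent exponential timer with rate $q\mu_B/p$ is started. If the computation finishes first, the result is transmitted and is available on reception. Otherwise the packet is transmitted and joins the local queue, where it is served with rate $\mu_n$.

3. *Routing*: With probability $p$, a packet is computed at the edge with rate $\mu_B$ and then transmitted. Otherwise it goes directly to the transmission queue and is then computed locally with rate $\mu_n$.

In the cutoff scheme, the edge service time is exponential with rate $\mu_B'$. A packet is finished with probability $p$, independently of that time. Hence the two shared queues behave exactly as in partial computing.

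The local service law of the cutoff scheme has two interpretations. If computation times at different servers are independent, the UE restarts the task, and tasks need not be divisible. If instead each packet carries one exponential amount of work, the UE resumes the task, and memorylessness gives the same law. The second interpretation also shows why the scheme is natural. Suppose a unit-mean exponential task is the sum of an exponential part with mean $p$ and an independent remainder. The remainder then has Laplace transform $(1+ps)/(1+s)=p+q/(1+s)$, so it must vanish with probability $p$.

Unless stated otherwise, we assume $0<p<1$ and
$$
p\lambda<\mu_B,\qquad \lambda<\mu_D,\qquad q\lambda_n<\mu_n\quad\text{for all }n, \tag{1}
$$
and we consider the stationary regime. All three schemes are product-form networks [15, Sec. 3.1]. In each of them, the queue lengths are independent and geometric with parameters $p\lambda/\mu_B$, $\lambda/\mu_D$, and $q\lambda_n/\mu_n$. In each of them, the mean delay of a packet of $U_n$ is
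$$
\bar T_n=\frac{p}{\mu_B-p\lambda}+\frac1{\mu_D-\lambda}+\frac{q}{\mu_n-q\lambda_n}. \tag{2}
$$

### B. Average AoI and PAoI

A packet is *delivered* when its result becomes available at the UE. Let $u_n(t)$ be the largest generation time among the packets delivered to $U_n$ by time $t$. The AoI is $\Delta_n(t)=t-u_n(t)$, and the average AoI is $\Delta_n=\mathbb E[\Delta_n(0)]$.

A delivery is *informative* if it lowers the AoI. The average PAoI $\Omega_n$ is the mean AoI just before an informative delivery. No scheme discards packets, so an overtaken packet still consumes its full service. We mark the three schemes by the superscripts par, cut, and rt.

Let $\tau$ be the first time at which a packet of $U_n$ generated after time $0$ is delivered. Then $\Delta_n(s)\ge s$ if and only if $\tau>s$. Integrating over $s$ and using stationarity gives
$$
\Delta_n=\mathbb E[\tau]=\int_0^\infty \Pr\big(\text{no packet of }U_n\text{ is both generated and delivered in }(0,s]\big)\,ds. \tag{3}
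$$
A representation of this kind appears in [18] for infinite-server systems.

For a given UE, we use the dimensionless quantities
$$
x=\frac{\lambda_n}{\mu_B-p\lambda},\qquad y=\frac{\lambda_n}{\mu_n-q\lambda_n},\qquad \rho=\frac{q\lambda_n}{\mu_n}=\frac{qy}{1+qy},
$$
$$
\sigma=\lambda_n\left(\frac1{\mu_B'}+\frac1{\mu_D}-\frac1{\mu_B'+\mu_D}\right).
$$
Here $\sigma/\lambda_n$ is the mean of the maximum of two independent exponential times with rates $\mu_B'$ and $\mu_D$. Therefore
$$
\sigma\le \frac{3\lambda_n}{2\min(\mu_B',\mu_D)}<\frac{3\lambda_n}{2\lambda}. \tag{4}
$$

## III. Comparing Average AoI and PAoI

We begin with the cutoff scheme. Define
$$
\bar G=\frac{pq\,y^2}{1+py},\qquad F=\frac{pq^2y^3}{(1+y)(1+qy)^2},
$$
$$
G=pq\,y^2\left(\frac{y}{(1+y)(1+py)}+\frac1{(1+y)^2(1+qy)}\right).
$$

**Theorem 1.** *For every $N$, every $0<p<1$, and all rates satisfying (1), each UE has $\Delta_n^{\rm cut}<\Delta_n^{\rm par}$. More precisely, $M=\lambda_n(\Delta_n^{\rm par}-\Delta_n^{\rm cut})$ satisfies*
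$$
\frac{\bar G}{11}\le M\le \bar G \tag{5}
$$
*and*
$$
-\sigma\bar G\;\le\; M-(G-F)\;\le\;\sigma\left(\bar G+\frac{\rho^2}{1-\rho}\right). \tag{6}
$$

*Proof:* See Appendix A. ∎

The bounds in (5) do not involve $\mu_B$, $\mu_D$, or the other UEs. Congestion in the shared queues therefore cannot remove the advantage. In (6), $G$ is the gain from overtaking and $F$ is the loss from the slower local queue. For homogeneous UEs, (4) gives $\sigma<3/(2N)$. With $p$ and $y$ fixed, we then have $M=G-F+O(1/N)$, uniformly in the loads of the shared queues.

The routing scheme needs no timer and never interrupts a computation. We write $\mu_D=\infty$ when transmission takes no time.

**Theorem 2.** *Let $\mu_D=\infty$. For every $N$, every $0<p<1$, and all rates satisfying (1), each UE has*
$$
\lambda_n\big(\Delta_n^{\rm par}-\Delta_n^{\rm rt}\big)\ \ge\ \frac{pq}{40(x+y)}\left(\frac{x^3}{1+x}+\frac{y^3}{1+y}\right)>0. \tag{7}
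$$

*Proof:* See Appendix B. ∎

Thus, with instantaneous transmission, a random mixture of the two pure schemes of [10] outperforms partial computing. We next show that the PAoI can miss the advantage in Theorem 1.

**Theorem 3.** *Fix $0<p<1$ and all rates other than $\lambda_n$, such that (1) holds for small $\lambda_n$. Then*
$$
\lim_{\lambda_n\to0}\big(\Omega_n^{\rm cut}-\Omega_n^{\rm par}\big)=\frac{pq}{\mu_n}>0 .
$$

*Proof:* See Appendix C. ∎

For all sufficiently small $\lambda_n$, the cutoff scheme therefore has the lower average AoI and the higher average PAoI.

## IV. AoI Performance Optimization

We now let each scheme use its own best ratio. Let $\Delta=\frac1N\sum_n\Delta_n$, and let $\Delta_*^{\rm par}$ and $\Delta_*^{\rm cut}$ be its infima over all $p\in[0,1]$ satisfying (1). At $p=0$ and $p=1$, both schemes reduce to local and edge computing, respectively.

**Corollary 1.** *We have $\Delta_*^{\rm cut}\le\Delta_*^{\rm par}$. The inequality is strict if partial computing attains its optimum at some $0<p<1$.*

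*Proof:* The schemes coincide at the endpoints, and Theorem 1 applies at every other admissible ratio. ∎

The gain can be large. Consider homogeneous UEs, with $\lambda_n=\lambda_h$ and $\mu_n=\mu_h$ for all $n$. The computation queues can be stabilized exactly when $\lambda_h<\mu_h+\mu_B/N$.

**Theorem 4.** *For homogeneous UEs with $\mu_D>\mu_B+N\mu_h$,*
$$
\lim_{\lambda_h\uparrow\,\mu_h+\mu_B/N}\ \frac{\Delta_*^{\rm par}}{\Delta_*^{\rm cut}}=\left(1+N\sqrt{\frac{\mu_h}{\mu_B}}\right)^2 .
$$

*Proof:* See Appendix D. ∎

Partial computing must spread the spare capacity over $N+1$ servers, since every packet waits at the edge and at its UE. The cutoff scheme can leave almost all of it at the edge. The local queues then become long, but finished packets do not wait in them.

## V. Numerical Results

The numbers in this section are evaluations of formulas and bounds, and no simulation is used. We take $N=100$, $\lambda_h=\mu_h=1$, $\mu_B=60$, and $\mu_D=150$. The PAoI-optimal ratio of [10] is then about $0.557$.

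The second column below is (6). The third is the bound $\Delta_n^{\rm par}\le1+\bar T_n-\rho^2+\sigma\rho^2/(1-\rho)$, which follows from (10) and Lemmas 2 and 4. All entries are rounded conservatively.

| $p$ | Range of $\Delta_n^{\rm par}-\Delta_n^{\rm cut}$ | $\Delta_n^{\rm par}$ at most | Reduction at least |
|---|---|---|---|
| 0.30 | [0.811, 0.847] | 2.888 | 28% |
| 0.40 | [0.474, 0.499] | 2.190 | 21% |
| 0.50 | [0.299, 0.317] | 1.826 | 16% |
| 0.55 | [0.243, 0.259] | 1.751 | 13% |

The reduction remains substantial near the ratio recommended for partial computing.

For the routing scheme, take $N=1$, $\lambda_h=\mu_h=\mu_B=1$, $\mu_D=\infty$, and $p=1/2$. The two-queue formula in [6, Thm. 2] gives $\Delta^{\rm par}=31/12\approx2.583$. Under routing, the two queues are independent, and the age through each has survival function $3e^{-t/2}-(2+t/2)e^{-t}$ [8, Eq. (8)]. Integrating its square gives $\Delta^{\rm rt}=107/48\approx2.229$. The constant in (7) is conservative in this example.

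## VI. Conclusion

We compared splitting every packet with splitting the stream in a multi-user MEC system with exponential FCFS servers. At equal loads and equal mean delay, the cutoff scheme has a strictly lower average AoI than partial computing for every UE and every $0<p<1$. The PAoI gives the opposite ranking at low generation rates. The routing scheme also outperforms partial computing when transmission is instantaneous. Whether it does so for every finite transmission rate remains open.

## Appendix A: Proof for Theorem 1

We use three published results.

**Lemma 1.**

*(i) [15, Sec. 3.1] Consider a stationary open network of FCFS queues with independent Poisson classes, a fixed route for each class, and class-independent exponential service at each queue. Its time reversal is the network with the same rates and all routes reversed.*

*(ii) [15, Secs. 2.1–2.2] The departures from a stationary FCFS $M/M/1$ queue form a Poisson process. The sojourn time of a packet is independent of the earlier departure times, measured backward from its own departure.*

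*(iii) [16] For initially empty FCFS exponential queues in series and any given arrival sequence, the law of the final departure sequence does not depend on the order of the queues.*

Part (iii) extends to stable queues with an infinite past, by letting the starting time tend to $-\infty$.

In Appendices A and B, we choose the time unit so that $\lambda_n=1$. We call the packets of $U_n$ *tagged*, and we call the two shared queues, with rates $\mu_B'$ and $\mu_D$, the *line*. The other packets form Poisson cross traffic of rate $\lambda-1$ through the line.

### 1) Departure gaps of the line

Let packet 0 enter the line at time $0$. Let packet 1 enter after an independent exponential time $Y$ with rate $k\ge1$, with only cross traffic arriving in between. Let $D$ be the time between their departures from the line. We consider two laws for the arrivals before time $0$:

- $\Psi(k)$ denotes $\mathbb E[D]$ when these arrivals are Poisson with rate $\lambda$.
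- $\Psi_z(k)$ denotes $\mathbb E[D]$ when they consist of a Poisson process with rate $\lambda-p$ on $(-z,0)$, one arrival at $-z$, and an independent Poisson process with rate $\lambda$ before $-z$.

**Lemma 2.**

*(a) $\Psi$ and $\Psi_z$ are nonincreasing in $k$, and $\Psi(1)=1$. The function $\Psi(k)-1/k$ is nondecreasing and takes values in $[0,\sigma]$.*

*(b) $\Psi_z(k)\ge\max\{2\sigma/3,\ \Psi(k)-\sigma\}$. In particular, $\Psi_z(k)\ge 2/(5k)$.*

*(c) If $Z'$ is exponential with rate at least $p$, then $\mathbb E[\Psi_{Z'}(k)]\le\Psi(k)$.*

*Proof:* Service times at each queue are i.i.d. A coupling may therefore attach them either to packets or to positions in the arrival order. We first record three facts.

(F1) By the FCFS recursion, the sojourn time of a packet in the line is $\sup_{i\ge0}(L_i-\xi_i)$. Here $\xi_0=0$, $\xi_i$ is the time by which the $i$th predecessor arrived earlier, and $L_i$ depends only on service times. Hence the mean sojourn time does not decrease when predecessors are added or moved closer.

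(F2) Adding one predecessor raises the mean sojourn time by at most $\sigma$. By (F1), it suffices to compare two packets that arrive together. Suppose the front packet leaves the two queues at times $e$ and $d$, and has service time $S'$ in the second queue. Then $d\ge e+S'$. The rear packet, with service times $S$ and $S''$, leaves at
$$
\max(e+S,d)+S''\le d+(S-S')^++S''.
$$
The last two terms have total mean $\mathbb E[\max(S,S')]=\sigma$.

(F3) In one queue, sojourn times are nonincreasing functions of the interarrival times. An interdeparture time equals a service time plus $(\text{interarrival time}-\text{previous sojourn time})^+$. Hence interdeparture times are nondecreasing functions of all interarrival times. Applying this twice gives the same property for the line.

For (a), a later arrival of packet 1 cannot make it leave earlier, which proves the first claim. Let $T_0$ and $T_1$ be the sojourn times of the two packets, so that $\Psi(k)-1/k=\mathbb E[T_1]-\mathbb E[T_0]$. For $k=1$, both packets see a Poisson past of rate $\lambda$, and this difference is zero.

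Seen from packet 1, the law of the cross traffic does not depend on $Y$, and decreasing $Y$ moves all tagged predecessors closer. By (F1), $\mathbb E[T_1]$ is nondecreasing in $k$ and is at most its value for $Y=0$. By (F2), that value is at most $\mathbb E[T_0]+\sigma$.

For (b), Lemma 1(iii) lets us place the slower queue last. Then $D$ is at least the service time of packet 1 in that queue, whose mean is at least $2\sigma/3$ by (4).

Next, shrink the interval $(-z,0)$ by the factor $(\lambda-p)/\lambda$ and shift the earlier arrivals accordingly. By (F3), this does not increase $D$. The past is now a Poisson process of rate $\lambda$ with one extra arrival. That arrival does not lower $\mathbb E[T_1]$, and it raises $\mathbb E[T_0]$ by at most $\sigma$. Hence $\Psi_z(k)\ge\Psi(k)-\sigma$. Combining the two bounds with (a) gives
$$
\Psi_z(k)\ge\frac35\cdot\frac{2\sigma}3+\frac25\left(\frac1k-\sigma\right)=\frac2{5k}.
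$$

For (c), let $Z'$ have rate $p+\varepsilon$. Going backward from time $0$, arrivals occur at rate $\lambda+\varepsilon$ up to and including the one at $-Z'$, and at rate $\lambda$ after that. The interarrival times can therefore be coupled below those of a Poisson process of rate $\lambda$, and (F3) applies. ∎

### 2) An exact representation

For the tagged UE, both schemes belong to one family. After the line, each tagged packet independently joins a local queue of rate $\theta/\rho$ with probability $\theta$, and is otherwise delivered at once. Partial computing is the case $\theta=1$, and the cutoff scheme is the case $\theta=q$.

Time reversal exchanges generation and delivery, so it preserves the probability in (3). By Lemma 1(i), we may compute $\Delta_n$ in the reversed network. There, a tagged packet first visits the local queue with probability $\theta$ or bypasses it, and then crosses the line.

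Number the tagged packets in their order of entry into the line. Let $g_j$, $a_j$, and $d_j$ be their generation, entry, and departure times. By Lemma 1(ii), $\{a_j\}$ is Poisson with rate 1 for every $\theta$. On $[d_j,d_{j+1})$ the AoI equals $(t-a_j)+R_j$, where $R_j=a_j-\max_{i\le j}g_i$. Averaging over time, as in [6, Thm. 1], gives
$$
\Delta_n=\Delta^0+\mathbb E[R_0D],\qquad D=d_1-d_0, \tag{8}
$$
where packet 0 is a typical tagged packet. The term $\Delta^0$ is the average AoI of the line alone and does not depend on $\theta$.

If packet 0 bypassed the local queue, then $R_0=0$. From now on we condition on the opposite event, which has probability $\theta$. Then
$$
R_0=\min(T,Z)=T-(T-Z)^+,
$$
where $T$ is the local sojourn time of packet 0 and $Z$ is the time from the last bypassing packet to $a_0$.

Put $m=\rho/(1-\rho)=qy$. Then $T$ is exponential with mean $m/\theta$, and $Z$ is exponential with rate $1-\theta$, with $Z=\infty$ for $\theta=1$. By Lemma 1(ii), $T$ is independent of $Z$ and of all earlier entries into the line, taken jointly.

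We next find the conditional law of $Y=a_1-a_0$. Given $T$ and the earlier entries, packet 0 leaves the local queue empty with probability $e^{-\theta T}$. If the queue is not empty, $Y$ is exponential with rate $\kappa_\theta=\theta/\rho+1-\theta$. If it is empty, $Y$ has a fixed law $\nu_0$.

Let $\mathcal E_k$ denote the exponential law with rate $k$. Since $\mathbb E[e^{-\theta T}]=1-\rho$ and $Y$ has unconditional law $\mathcal E_1$, we have $(1-\rho)\nu_0=\mathcal E_1-\rho\,\mathcal E_{\kappa_\theta}$. The conditional law of $Y$ is therefore
$$
\frac{e^{-\theta T}}{1-\rho}\,\mathcal E_1+\left(1-\frac{e^{-\theta T}}{1-\rho}\right)\mathcal E_{\kappa_\theta}. \tag{9}
$$
The second coefficient may be negative, but we use (9) only through linearity.

From $\mathbb E[Te^{-\theta T}]=(m/\theta)(1-\rho)^2$ we obtain $\theta\,\mathbb E[TD]=m\big(1-\rho+\rho\Psi(\kappa_\theta)\big)$. For $\theta=1$, (8) gives
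$$
\Delta_n^{\rm par}=\Delta^0+m\big(1-\rho+\rho\,\Psi(1/\rho)\big). \tag{10}
$$

For $\theta=q$, write $\kappa=\kappa_q=1+1/y$, so that $1<\kappa<1/\rho$. Given $Z=z$, the past of the line is the one that defines $\Psi_z$. By memorylessness,
$$
\mathbb E[(T-z)^+]=ye^{-z/y},\qquad \mathbb E\left[(T-z)^+\frac{e^{-qT}}{1-\rho}\right]=ye^{-z/y}w(z),
$$
where $w(z)=(1-\rho)e^{-qz}\in(0,1)$. Substituting into (8) and subtracting from (10), we obtain $M=\Gamma-\Phi$, where
$$
\Gamma=m\,\mathbb E\Big[e^{-Z/y}\Big(w(Z)\Psi_Z(1)+\big(1-w(Z)\big)\Psi_Z(\kappa)\Big)\Big],
$$
$$
\Phi=m\rho\,\big(\Psi(\kappa)-\Psi(1/\rho)\big).
$$

### 3) Bounding the two terms

Define
$$
A_1=\mathbb E[e^{-Z/y}]=\frac{py}{1+py},\qquad A_2=\mathbb E[e^{-Z/y}w(Z)]=\frac{py}{(1+y)(1+qy)}.
$$
Direct substitution gives
$$
\bar G=mA_1,\qquad G=m\left(A_2+\frac{A_1-A_2}{\kappa}\right),\qquad F=m\rho\left(\frac1\kappa-\rho\right).
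$$
By Lemma 2(a),
$$
\max\{0,\ F-m\rho\sigma\}\le\Phi\le F. \tag{11}
$$
By Lemma 2(a) and (b),
$$
\Gamma\ge\max\{2G/5,\ G-\sigma\bar G\}. \tag{12}
$$

Weighting the law of $Z$ by $e^{-Z/y}$ or by $e^{-Z/y}w(Z)$, and normalizing, gives an exponential law with rate above $p$. By Lemma 2(b) and (c), both weighted averages of $\Psi_Z(k)$ lie in $[\Psi(k)-\sigma,\Psi(k)]$. Using $\Psi_Z(\kappa)\le\Psi_Z(1)$, we get $\Gamma\le\bar G$. Bounding each term separately, we also get
$$
\Gamma\le m\big(A_2+A_1\Psi(\kappa)-A_2(\Psi(\kappa)-\sigma)\big)\le G+\sigma\bar G .
$$
With (11) and (12), this proves (6) and the upper bound in (5).

For the lower bound, we show that $G\ge4F$. Put $u=q+pm$. Then
$$
\frac GF=\frac{(1+m)^2}{u}+\frac{q(1+m)}{m(q+m)} .
$$
If $m\ge1$, then $u\le m$ and the first term is at least 4. If $m<1$, then $m=u-q(1-m)$, and
$$
\frac{(1+m)^2}{u}=4+\frac{(1-m)^2-4q(1-m)}{u}\ge4-\frac{4q(1-m)}{u}.
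$$
Also $q+m=u+qm\le u(1+m)$, so the second term is at least $q/(mu)$. Since $4m(1-m)\le1$, the sum is again at least 4.

Therefore $M\ge(2/5-1/4)G=3G/20$. Finally, with $t=1/(1+y)$,
$$
\frac G{\bar G}=\frac y{1+y}+\frac{1+py}{(1+y)^2(1+qy)}\ge1-t+t^3\ge1-\frac2{3\sqrt3}>0.61 .
$$
Since $0.61\cdot3/20>1/11$, the lower bound in (5) follows.

## Appendix B: Proof for Theorem 2

We first describe one queue after a pause in the tagged traffic.

**Lemma 3.** *Consider an $M/M/1$ queue with arrival rate $\alpha$ and service rate $\beta>\alpha$ that is stationary at time $0$, and put $v=1/(\beta-\alpha)$. From time $0$ on, reduce the arrival rate by $c$, where $0<c\le\alpha$ and $c<1$. Let $T_h$ be the sojourn time of an additional packet that arrives at an independent exponential time with rate $h$. Then*
$$
c\,\big(\mathbb E[T_1]-\mathbb E[T_c]\big)\le\frac{c(1-c)\,v^2}{4(1+v)}. \tag{13}
$$
*Moreover, $T_1$ is a mixture of exponential laws whose random mean $V$ satisfies $V\le v$ and $\mathbb E[V^3]\ge0.525\,v^3$.*

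*Proof:* Let $Q$ be the generator of the queue length with arrival rate $\alpha_0=\alpha-c$, and let $\pi_r(i)=(1-r)r^i$. For $i\ge1$,
$$
(\pi_rQ)(i)=(1-r)^2r^{i-1}(\alpha_0-\beta r).
$$
Choose $r\in[0,\alpha_0/\beta]$ with $(1-r)(\alpha_0-\beta r)=hr$. On $\{i\ge1\}$ we then have
$$
\pi_rQ=h\pi_r,\qquad \pi_{\alpha/\beta}Q=-\frac{c}{\alpha v}\,\pi_{\alpha/\beta}.
$$
Set
$$
\nu=\omega_h\,\pi_{\alpha/\beta}+(1-\omega_h)\,\pi_r,\qquad \omega_h=\frac{h\alpha v}{h\alpha v+c}.
$$
Then $\nu(hI-Q)=h\pi_{\alpha/\beta}$ on $\{i\ge1\}$. It also holds at $i=0$, since both sides have total mass $h$. Because $Q$ is a bounded generator, this resolvent equation identifies $\nu$ as the law of the queue length found by the additional packet.

It follows that $T_h$ is exponential with mean $v$ with probability $\omega_h$, and otherwise exponential with rate $\eta=\beta(1-r)$. With $\gamma=1/v+c$, the equation for $r$ becomes
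$$
\eta(\eta-\gamma)=h(\beta-\eta),\qquad \gamma\le\eta\le\beta. \tag{14}
$$

Put $t=1-\alpha/\beta$. We have $\omega_1\ge\alpha v/(\alpha v+1)=1-t$ and $t\le1/(\eta v)\le1$. Thus $V\le v$ and
$$
\mathbb E[V^3]/v^3\ge1-t+t^4\ge1-\tfrac34\cdot4^{-1/3}>0.525 .
$$

To prove (13), note that (14) and $\beta v=1+\alpha v$ give $(\eta v-1)(\eta/v+h\beta)=\eta(h\alpha v+c)$. Hence
$$
v-\mathbb E[T_h]=(1-\omega_h)\left(v-\frac1\eta\right)=\frac c{P(h)},\qquad P(h)=\frac{\eta(h)}v+h\beta. \tag{15}
$$

The function $\eta(h)$ is nondecreasing and concave, with $\eta(0)=\gamma$. Indeed, it is constant if $\alpha_0=0$, and otherwise it is the inverse of the increasing convex function $\eta(\eta-\gamma)/(\beta-\eta)$ on $[\gamma,\beta)$. So $P$ is concave, with $P(0)=(1+cv)/v^2$.

Define $s$ by $P(c)=P(0)(1+cs)$. Then $P(1)\le P(0)(1+s)$ by concavity, and $s\ge\beta/P(0)=\beta v/\gamma\ge v$. The left side of (13) is therefore at most
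$$
\frac{c(1-c)v^2}{1+v}\cdot\frac{1+v}{1+cv}\cdot\frac{cs}{(1+cs)(1+s)} .
$$
Since $(1+v)/(1+cv)\le(1+s)/(1+cs)$, the product of the last two factors is at most $cs/(1+cs)^2\le1/4$. ∎

We apply Lemma 3 to the two computation queues of the routing scheme. For the edge queue, $(\alpha,\beta,c,v)=(p\lambda,\mu_B,p,x)$, and we write $T_h^B$. For the local queue, $(\alpha,\beta,c,v)=(q,\mu_n,q,y)$, and we write $T_h^U$.

We first bound partial computing from below. Its edge queue is that of the routing scheme run $1/p$ times faster. Since $\mu_D=\infty$, (3) gives $\Delta^0=1+p\,\mathbb E[T^B_p]$. For the local queue we have $\eta=\beta$, and (15) gives $q\,\mathbb E[T_q^U]=m-\rho^2$.

Equation (10) and Lemma 2(a) remain valid with zero transmission times. Using $\Psi(1/\rho)\ge\rho$, we obtain
$$
\Delta_n^{\rm par}\ge\Delta^0+m-\rho^2=1+p\,\mathbb E[T_p^B]+q\,\mathbb E[T_q^U]. \tag{16}
$$

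We next bound the routing scheme from above. The first tagged packet after time $0$ is generated at an exponential time $A$ with rate 1. If it goes to the edge, then $\tau=A+\min(T_1^B,C)$, where $C$ is the time from $A$ until the next locally routed tagged packet is delivered.

That packet is generated after a further exponential time $E_q$ with rate $q$. Fill the pause at its queue, from time $0$ until its arrival, with an independent Poisson stream of dummy packets at the missing rate. This can only delay it. The filled queue is stationary and independent of $A$, $E_q$, and the other queue.

Hence $C\le E_q+X_y$, where $X_y$ is exponential with mean $y$, and $T_1^B$, $E_q$, $X_y$ are independent. The same argument applies with the two queues exchanged. By (3),
$$
\begin{aligned}
\Delta_n^{\rm rt}\le{}&1+p\,\mathbb E[T_1^B]+q\,\mathbb E[T_1^U]\\
&-p\,\mathbb E[(T_1^B-E_q-X_y)^+]-q\,\mathbb E[(T_1^U-E_p-X_x)^+].
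\end{aligned} \tag{17}
$$

By memorylessness and Lemma 3,
$$
\mathbb E[(T_1^B-E_q-X_y)^+]=\mathbb E\left[\frac{qV^3}{(1+qV)(V+y)}\right]\ge\frac{0.525\,q\,x^3}{(1+x)(x+y)},
$$
and the symmetric bound holds for the last term of (17). Let
$$
f(t)=\frac{t^2}{1+t},\qquad H=pq\,\frac{xf(x)+yf(y)}{x+y}.
$$
Since $f$ is increasing, $H\ge pq\,(f(x)+f(y))/2$. Subtracting (17) from (16) and using (13) for both queues, we obtain
$$
\Delta_n^{\rm par}-\Delta_n^{\rm rt}\ge0.525\,H-\frac{pq}4\big(f(x)+f(y)\big)\ge\frac H{40},
$$
which is (7).

## Appendix C: Proof for Theorem 3

A peak of the AoI equals the delay $T$ of an informative packet plus the time between its generation and that of the previous informative packet. If a fraction $\varphi$ of the packets is informative, then
$$
\Omega_n=\frac1{\varphi\lambda_n}+\mathbb E[T\mid\text{informative}].
$$
In partial computing $\varphi=1$, so $\Omega_n^{\rm par}=1/\lambda_n+\bar T_n$, in agreement with [10].

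In the cutoff scheme, every finished packet is informative. An unfinished packet is not informative exactly when a finished packet of $U_n$ leaves the line during its local sojourn. The two kinds of packets leave the line as independent Poisson processes with rates $p\lambda_n$ and $q\lambda_n$. Hence
$$
1-\varphi=\frac{pq\,y}{1+py}.
$$
As $\lambda_n\to0$, we have $y/\lambda_n\to1/\mu_n$, and so $1/(\varphi\lambda_n)-1/\lambda_n\to pq/\mu_n$.

The mean delay is $\bar T_n$, and its second moment stays bounded. Since $\varphi\to1$, the Cauchy–Schwarz inequality gives $\mathbb E[T\mid\text{informative}]-\bar T_n\to0$. The theorem follows.

## Appendix D: Proof for Theorem 4

**Lemma 4.** *Consider the packets of one UE in partial computing, or the packets of one UE, possibly thinned independently, crossing the line alone. If this stream has rate $a$ and mean delay $\bar T$, its average AoI lies in $[\bar T,\ \bar T+1/a]$.*

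*Proof:* The stream is delivered in order. By (3), its average AoI is the mean delivery time of its first packet after time $0$.

Moving that packet back to time $0$ cannot postpone its delivery, and a packet inserted at time $0$ has mean delay $\bar T$. This gives the lower bound.

For the upper bound, fill the pause before that packet with an independent Poisson stream of rate $a$. This cannot advance its delivery, and the packet now finds a stationary system. ∎

Let $\varepsilon=\mu_B+N\mu_h-N\lambda_h$, $s_B=\mu_B-pN\lambda_h$, and $s_h=\mu_h-q\lambda_h$. For small $\varepsilon$, the admissible ratios correspond exactly to the pairs $s_B,s_h>0$ with $s_B+Ns_h=\varepsilon$. As $\varepsilon\to0$, they converge uniformly to
$$
p_*=\frac{\mu_B}{\mu_B+N\mu_h}.
$$
Put $q_*=1-p_*$. The mean transmission delay stays bounded because $\mu_D>\mu_B+N\mu_h$.

By Lemma 4 and (2), $\Delta^{\rm par}=p/s_B+q/s_h+O(1)$, uniformly in the admissible $p$. Minimizing by the Cauchy–Schwarz inequality gives
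$$
\varepsilon\,\Delta_*^{\rm par}\to\big(\sqrt{p_*}+\sqrt{Nq_*}\big)^2 .
$$

In the cutoff scheme, the AoI is at least the AoI of all packets of the UE at the output of the line. It is at most the AoI of the finished packets alone, which have rate $p\lambda_h$. Lemma 4 therefore gives $\Delta^{\rm cut}=p/s_B+O(1)$, again uniformly. Since $s_B$ ranges over $(0,\varepsilon)$, we have $\varepsilon\,\Delta_*^{\rm cut}\to p_*$.

The ratio of the two limits is $(1+\sqrt{Nq_*/p_*})^2$. Substituting $q_*/p_*=N\mu_h/\mu_B$ completes the proof.
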